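# A Short Convergence Proof for Distributed Projection-Based Source Localization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Lou, Hong and Xie proved two convergence theorems for a distributed alternating projection algorithm that locates a source from sensing rings, over a uniformly jointly strongly connected network with doubly stochastic weights. We derive both theorems from one short, self-contained argument. If the estimates failed to converge, they would accumulate at two different minimizers. Since a circle has no three collinear points, these minimizers would lie in every disk, and the total squared distance from the estimates to either one would be nonincreasing, which forces convergence. The proof uses no rate of consensus, no summability of consensus errors and no error bound for the intersection. It also allows the square-summable step-sizes of the original theorems to be replaced by vanishing ones, the other hypotheses being kept.**

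***Index Terms*—Source localization, distributed optimization, alternating projections, switching networks, vanishing step-sizes.**

## I. Introduction

A sensor that measures the strength of a signal can confine its source, with high probability, to a ring. Zhang, Lou, Hong and Xie [1] proposed the distributed alternating projection algorithm (DAPA) to combine such rings without a fusion center. Each sensor averages its neighbors' estimates, moves toward its inner disk, and then moves toward its outer disk. The main result of [1] has two parts. For the inconsistent case, in which the rings have no common point, [1, Theorem 4.1] gives convergence to an unconstrained minimizer when the two step-sizes have a summable difference. For the consistent case, [1, Theorem 4.4] gives convergence to a constrained minimizer under a hypothesis called the alternative property.

The two proofs in [1] follow the method of [2], [3]. A geometric estimate for products of weight matrices and a convolution lemma show that the step-weighted consensus errors are summable. The squared distance to any minimizer is then monotone up to a summable error. The consistent case also needs an auxiliary feasible sequence, controlled by an interior-point error bound.

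Related algorithms have since been analyzed with nonidentical constraints and delays [4], and with projections relaxed by constant factors [5]. The work closest to ours in method is that of Wang and Ren [6] (see also [7]), who study the distributed subgradient method without square-summable step-sizes. They obtain an optimal cluster point from consensus alone, with no rate. None of these results is stated for DAPA, in which both projections have vanishing weights, and we know of no proof of its two theorems other than the one in [1].

Our contribution is a short passage from one optimal cluster point to convergence, common to both theorems. It rests on a property of disks: either the minimizer is unique, or every minimizer lies in all the disks. This makes the summability analysis of the consensus errors unnecessary.

The remaining ingredients are known, and we prove them in full. The consensus argument is classical; see [2] and [8, Section V-B]. The one-step inequality is the usual one for subgradient methods [3], and the optimal cluster point is found as in [6]. The idea of examining only those iterations at which the distance to a solution increases is familiar from Maingé [9].

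Section II describes the problem. Section III recalls the algorithm and proves two lemmas. Section IV states the theorems, which are proved together in Appendix A. Section V compares the proofs and examines the alternative property, and Section VI concludes.

## II. Problem Formulation

We keep the setting of [1].

### A. Network Topology

The sensors are indexed by $\mathcal V=\{1,\dots,n\}$. At time $k\ge0$, sensor $i$ gives weight $a_{ij}(k)\ge0$ to sensor $j$, and the arc $(j,i)$ is present exactly when this weight is positive. Every sensor is its own neighbor, so $a_{ii}(k)>0$. Write $A(k)=[a_{ij}(k)]$.

*Assumption 1 (Weights):* Every $A(k)$ is doubly stochastic, and its positive entries are at least a fixed $\eta\in(0,1)$.

*Assumption 2 (Connectivity):* For some integer $T\ge1$ and every $k\ge0$, the arcs present at times $k+1,\dots,k+T$ together form a strongly connected graph.

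### B. Sensing Rings

The open ring of sensor $i$ lies between two concentric closed disks $Y_i\subseteq X_i\subset\mathbb R^2$ of finite radii. Put $X_0=\bigcap_{i=1}^nX_i$. In the consistent case the rings have a common point, so $X_0\ne\emptyset$.

For a closed disk $C$, let $P_C$ be the projection onto $C$ and let $|x|_C=\|x-P_C(x)\|$. We use only two textbook facts about them: $|\cdot|_C$ is convex and 1-Lipschitz, and

$$\langle u-P_C(u),\,z-P_C(u)\rangle\le0\qquad(u\in\mathbb R^2,\ z\in C).\tag{1}$$

### C. Formulation

Given weights $b_i>0$, define

$$H(x)=\sum_{i=1}^n\left(b_i|x|_{Y_i}^2+|x|_{X_i}^2\right).\tag{2}$$

The goal is to minimize $H$ over $\mathbb R^2$ in the inconsistent case and over $X_0$ in the consistent case. On $X_0$, the function $H$ equals $\sum_ib_i|x|_{Y_i}^2$. These are problems (3)–(5) of [1].

## III. Distributed Algorithm and Preliminaries

### A. Algorithm

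From arbitrary points $x_i(0)\in\mathbb R^2$, DAPA computes

$$\begin{cases}v_i(k)=\sum_{j=1}^na_{ij}(k)x_j(k),\\ w_i(k)=(1-\alpha_kb_i)\,v_i(k)+\alpha_kb_i\,P_{Y_i}(v_i(k)),\\ x_i(k+1)=(1-\beta_k)\,w_i(k)+\beta_k\,P_{X_i}(w_i(k)),\end{cases}\tag{3}$$

where $\alpha_kb_i\in[0,1]$ and $\beta_k\in[0,1]$ for all $i,k$. We use $y_k=x_1(k)$ as a reference point. The symbol $o(1)$ denotes a scalar or vector that tends to zero as $k\to\infty$.

### B. Preliminary Results

The first lemma says that the sensors agree in the limit.

*Lemma 3.1:* Let Assumptions 1 and 2 hold, and let $\alpha_k,\beta_k\to0$. Then all sequences in (3) are bounded, and each of $x_i(k)$, $v_i(k)$, $w_i(k)$ and $x_i(k+1)$ equals $y_k+o(1)$.

*Proof:* Take a disk containing all the $X_i$ and all the initial points. Each line of (3) forms a convex combination of points of this disk, so the iterates never leave it. Consequently, $w_i(k)$ and $x_i(k+1)$ both equal $v_i(k)+o(1)$. It remains to show that $D_k=\max_{i,j}\|x_i(k)-x_j(k)\|$ tends to zero.

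Let $k\ge1$, $N=nT$ and $\Phi=A(k+N-1)\cdots A(k)$. Applying $x_i(k+1)=v_i(k)+o(1)$ at $N$ consecutive times gives

$$x_i(k+N)=\sum_j\Phi_{ij}x_j(k)+o(1).$$

Build $\Phi$ from the identity matrix one factor at a time, and consider the set of rows whose first entry is positive. This set starts as $\{1\}$. It never shrinks, because the diagonal weights are positive. Until it equals $\mathcal V$, it grows within every $T$ steps, because Assumption 2 provides an arc leaving it. Thus every $\Phi_{i1}$ is positive, and hence at least $\theta=\eta^N$. Since $\Phi$ is stochastic,

$$x_i(k+N)=\theta x_1(k)+(1-\theta)z_i(k)+o(1)$$

for some $z_i(k)$ in the convex hull of $x_1(k),\dots,x_n(k)$. Therefore $D_{k+N}\le(1-\theta)D_k+o(1)$. As $D_k$ is bounded, taking upper limits gives $\limsup D_k=0$. ■

The second lemma uses the shape of the sets.

*Lemma 3.2:* If two distinct points $p,q$ minimize $H$ over a convex set, then $p$ belongs to every $X_i$ and every $Y_i$.

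*Proof:* Let $m=(p+q)/2$. For each disk $C$ in (2),

$$|m|_C^2\le\left(\frac{|p|_C+|q|_C}{2}\right)^2\le\frac{|p|_C^2+|q|_C^2}{2}.$$

A strict inequality for any $C$ would give $H(m)<H(p)$. Hence $|p|_C=|m|_C=|q|_C$. If this common value were positive, the three distinct collinear points $p,m,q$ would lie on a circle concentric with $C$, which is impossible. ■

## IV. Convergence in the Two Cases

Both theorems assume

$$\alpha_k\to0,\qquad\beta_k\to0,\qquad\sum_{k=0}^\infty\alpha_k=\infty.\tag{4}$$

The first covers the inconsistent case, although it does not require the intersection of the rings to be empty.

*Theorem 4.1:* Let Assumptions 1 and 2 and condition (4) hold. If $\sum_k|\alpha_k-\beta_k|<\infty$, then all the sequences $\{x_i(k)\}$ in (3) converge to the same minimizer of $H$ over $\mathbb R^2$.

The second covers the consistent case.

*Theorem 4.2:* Let Assumptions 1 and 2 and condition (4) hold, and let $X_0\neq\emptyset$. If

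$$|w_i(k)|_{X_i}\to0\qquad\text{for every }i\in\mathcal V,\tag{5}$$

then all the sequences $\{x_i(k)\}$ in (3) converge to the same minimizer of $H$ over $X_0$.

*Proof of both theorems:* The common argument is given in Appendix A. ■

*Remark 4.3:* These statements contain Theorems 4.1 and 4.4 of [1]. Both of those theorems assume $\sum\alpha_k=\sum\beta_k=\infty$ and $\sum(\alpha_k^2+\beta_k^2)<\infty$, which imply (4). The first also assumes $\sum|\alpha_k-\beta_k|<\infty$, as we do.

The second assumes the *alternative property*: there is a constant $\tilde L>0$ such that, whenever $v_i(k)\notin X_i$,

$$w_i(k)\in X_i\qquad\text{or}\qquad|v_i(k)|_{X_i}-\alpha_kb_i|v_i(k)|_{Y_i}\le\tilde L\alpha_k.$$

The point $w_i(k)$ is obtained by moving $v_i(k)$ a distance $\alpha_kb_i|v_i(k)|_{Y_i}$ toward the common center of $X_i$ and $Y_i$. Hence

$$|w_i(k)|_{X_i}=\max\{0,\ |v_i(k)|_{X_i}-\alpha_kb_i|v_i(k)|_{Y_i}\}.$$

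The alternative property therefore gives $|w_i(k)|_{X_i}\le\tilde L\alpha_k$, which implies (5).

*Remark 4.4:* Under the other hypotheses of Theorem 4.2, condition (5) is also necessary. If the estimates converge to a point of $X_0$, then every $w_i(k)$ converges to that point by Lemma 3.1.

## V. Comparison and Discussion

### A. Comparison of the Proofs

The whole proof consists of Lemmas 3.1 and 3.2 and Appendix A. The table shows what takes the place of each tool in [1].

| Tool in [1] | Replacement |
|---|---|
| Geometric convergence of matrix products (Lemma 2.2, quoted from [2]) | One positive column in a product of fixed length |
| Convolution lemma and summable consensus errors (Lemmas 3.2, 3.5) | One upper limit |
| Convergence of almost monotone sequences (Lemma 3.3) | A level crossing and the midpoint argument |
| Interior-point error bound (Lemma 4.2, quoted from [3]) and auxiliary feasible sequence | Closedness of the $X_i$ |
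| Separate proofs of the two theorems | One proof |

The approach of [6] also avoids summable consensus errors, but it does not supply our last step. In that preprint, the unconstrained proof ends by showing that the distance to the optimal *set* tends to zero. The constrained proof infers convergence of a sequence $V_k$ from an estimate of the form $V_{k+1}\le V_k+o(1)$, which alone is insufficient. These comments concern [6] only, not the journal version [7].

Our last step depends on the roundness of the disks, which is part of the model in [1]. We make no claim for arbitrary convex objectives.

### B. The Feasibility Condition

The proofs of the theorems do not depend on this subsection. Remark 4.5 of [1] suggests that, for $\alpha_k=1/(k+2)$ and $\beta_k=1/(k+1)$, the alternative property can be secured by taking $\tilde L$ large. This is not always so.

*Example 5.1:* Take $n=2$, $a_{ij}(k)=1/2$ and $b_i=1$. Place the sensors at $(0,0)$ and $(10,0)$, with both inner radii equal to $1$ and outer radii $2$ and $9$. Both rings contain $(3/2,0)$, so the problem is consistent.

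At $z=(4,0)$ we have $\nabla H(z)=2(3+2-5,\,0)=0$. Thus $z$ minimizes the convex function $H$ over $\mathbb R^2$. Since $z\notin X_1$, it is the only minimizer by Lemma 3.2. For the step-sizes above, Theorem 4.1 gives $x_i(k)\to z$. Then $|w_1(k)|_{X_1}\to2$, so no $\tilde L$ works.

The example does not contradict [1, Theorem 4.4], where the property is a hypothesis. It shows that (5) cannot simply be dropped. The same method does, however, give a condition on the step-sizes alone.

*Proposition 5.2:* Let Assumptions 1 and 2 and condition (4) hold, and let $X_0\ne\emptyset$. If $\beta_k>0$ and $\alpha_k/\beta_k\to0$, then the conclusion of Theorem 4.2 holds.

*Proof:* The argument is given in Appendix B. ■

## VI. Conclusion

Both convergence theorems of [1] follow from asymptotic agreement, a one-step inequality, and the fact that a line meets a circle at most twice. The argument needs vanishing step-sizes rather than square-summable ones. In the consistent case, it also weakens the alternative property to the necessary condition (5).

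## Appendix A: Proof of Theorems 4.1 and 4.2

Let $K=\mathbb R^2$ for Theorem 4.1 and $K=X_0$ for Theorem 4.2. The sequence $\{y_k\}$ is bounded, and all its cluster points lie in $K$. For $K=X_0$, this holds because $|y_k|_{X_i}=|w_i(k)|_{X_i}+o(1)\to0$ by Lemma 3.1 and (5).

*Step 1: A one-step inequality.* Fix $p\in K$. Let $C$ be a closed disk, $u\in\mathbb R^2$ and $d=u-P_C(u)$. By (1) with $z=P_C(p)$ and the Cauchy–Schwarz inequality,

$$2\langle d,u-p\rangle\ge2\|d\|^2-2\|d\|\,|p|_C\ge|u|_C^2-|p|_C^2.$$

Expanding the square, we get for $t\in[0,1]$

$$\|u-td-p\|^2\le\|u-p\|^2+t\left(|p|_C^2-(1-t)|u|_C^2\right).\tag{6}$$

Put $V_k=\sum_i\|x_i(k)-p\|^2$. Convexity and double stochasticity give $\sum_i\|v_i(k)-p\|^2\le V_k$. Applying (6) to the last two lines of (3) therefore yields

$$V_{k+1}-V_k\le\alpha_kF_k+\beta_kG_k,\tag{7}$$

where

$$F_k=\sum_ib_i\left(|p|_{Y_i}^2-(1-\alpha_kb_i)|v_i(k)|_{Y_i}^2\right),$$

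$$G_k=\sum_i\left(|p|_{X_i}^2-(1-\beta_k)|w_i(k)|_{X_i}^2\right).$$

By Lemma 3.1 and (4), $F_k$ and $G_k$ are bounded, and $F_k+G_k=H(p)-H(y_k)+o(1)$. We now replace $\beta_k$ by $\alpha_k$ in (7).

- In Theorem 4.1, $\beta_kG_k\le\alpha_kG_k+e_k$, where $e_k=|\alpha_k-\beta_k|\,|G_k|$ is summable.
- In Theorem 4.2, $p\in X_0$ and (5) give $G_k\le0$ and $G_k\to0$. Hence $\beta_kG_k\le0=\alpha_k(G_k+o(1))$, and we set $e_k=0$.

In both cases, the nonnegative numbers $U_k=V_k+\sum_{r\ge k}e_r$ satisfy

$$U_{k+1}-U_k\le\alpha_k\big(H(p)-H(y_k)+o(1)\big).\tag{8}$$

*Step 2: An optimal cluster point.* For every $p\in K$ we have $\liminf H(y_k)\le H(p)$. Otherwise, (8) would give $U_{k+1}-U_k\le-c\alpha_k$ for some $c>0$ and all large $k$, contradicting $U_k\ge0$ and $\sum\alpha_k=\infty$.

Choose a convergent subsequence of $\{y_k\}$ along which $H(y_k)$ tends to its lower limit. Its limit lies in $K$ and therefore minimizes $H$ over $K$. From now on, let $p$ be this point.

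*Step 3: Convergence.* By Lemma 3.1, each of $V_k$, $U_k$ and $U_{k+1}$ equals $n\|y_k-p\|^2+o(1)$. In particular, $\liminf V_k=\liminf U_k=0$.

Suppose that $V_k\not\to0$. Then, for some $\varepsilon>0$, there are infinitely many $k$ with

$$U_k\le\varepsilon<U_{k+1}.$$

Let $q\in K$ be a cluster point of $y_k$ along these indices. Then $n\|q-p\|^2=\varepsilon$, so $q\ne p$. At these indices the left side of (8) is positive, so $H(y_k)\le H(p)+o(1)$. Thus $q$ is a second minimizer of $H$ over $K$.

By Lemma 3.2, $p$ lies in all the disks. Hence $F_k\le0$ and $G_k\le0$ for every $k$, and (7) shows that $V_k$ is nonincreasing. Since its lower limit is zero, $V_k\to0$, contrary to our supposition.

Therefore $V_k\to0$, that is, $x_i(k)\to p$ for every $i$. ■

## Appendix B: Proof of Proposition 5.2

Let $K=X_0$ and $p\in K$. Inequality (7) and the estimates stated directly after it do not use (5). Here $G_k=-(1-\beta_k)\sum_i|w_i(k)|_{X_i}^2$ is nonpositive and independent of $p$. Define

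$$I=\{k:\ G_k\ge-\sqrt{\alpha_k/\beta_k}\}.$$

Since $F_k$ is bounded and $\alpha_k/\beta_k\to0$, inequality (7) gives

$$V_{k+1}-V_k\le\alpha_kF_k-\sqrt{\alpha_k\beta_k}\le-\alpha_k\qquad\text{for all large }k\notin I.\tag{9}$$

As $\sum\alpha_k=\infty$, the set $I$ is infinite. Along $I$ we have $G_k\to0$, so (5) holds along $I$. Hence the cluster points of $\{y_k\}_{k\in I}$ lie in $X_0$, and (8) holds along $I$ with $U_k=V_k$.

If $\liminf_{k\in I}H(y_k)>H(p)$, then (8) and (9) give $V_{k+1}-V_k\le-c\alpha_k$ for some $c>0$ and all large $k$, which is impossible. As in Step 2, some cluster point of $\{y_k\}_{k\in I}$ therefore minimizes $H$ over $X_0$. Take $p$ to be this point.

By (9), every sufficiently large $k$ with $V_{k+1}>V_k$ belongs to $I$. Step 3 uses (8) and the feasibility of cluster points only along such indices. It therefore applies unchanged and gives $x_i(k)\to p$ for every $i$. ■

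## References

[1] Y. Zhang, Y. Lou, Y. Hong, and L. Xie, "Distributed projection-based algorithms for source localization in wireless sensor networks," *IEEE Trans. Wireless Commun.*, vol. 14, no. 6, 2015, doi: 10.1109/TWC.2015.2402672.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, no. 1, pp. 48–61, 2009.

[3] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 55, no. 4, pp. 922–938, 2010.

[4] P. Lin, W. Ren, and Y. Song, "Distributed multi-agent optimization subject to nonidentical constraints and communication delays," *Automatica*, vol. 65, pp. 120–131, 2016.

[5] P. Lin, W. Ren, C. Yang, and W. Gui, "Distributed continuous-time and discrete-time optimization with nonuniform unbounded convex constraint sets and nonuniform stepsizes," arXiv:1703.08898, 2017.

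[6] P. Wang and W. Ren, "Distributed subgradient-based multi-agent optimization with more general step sizes," arXiv:1602.00048, 2016.

[7] P. Wang, P. Lin, W. Ren, and Y. Song, "Distributed subgradient-based multiagent optimization with more general step sizes," *IEEE Trans. Autom. Control*, 2018, doi: 10.1109/TAC.2017.2763782.

[8] W. Li, Z. Chen, Y. Lou, and Y. Hong, "Convergence properties of the distributed projected subgradient algorithm over general graphs," arXiv:2103.16993, 2021.

[9] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Anal.*, vol. 16, pp. 899–912, 2008.
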